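# LOCAL STABILITY UNDER LEARNING: A SHORT PROOF OF THE PROBABILITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evans and Honkapohja (1996) bound from below the probability that a recursive learning algorithm, run without a projection facility, converges to a locally stable equilibrium. Their setting has nonincreasing square-summable gains, a Lipschitz updating rule, and stable conditionally linear state dynamics driven by iid shocks with all moments. We give a short, self-contained proof of the full theorem. A finite sum replaces the solution of the Poisson equation, and one supermartingale inequality yields both the probability bound and convergence. The argument also proves the Markovian version of the theorem from the first three of their four conditions on the state process, taken with uniform constants.

## 1. Introduction

Stability under adaptive learning is a standard criterion for choosing among rational expectations equilibria. Marcet and Sargent (1989), building on Ljung (1977), obtained convergence of least squares learning with the help of a projection facility, which keeps the estimates near the equilibrium. Evans and Honkapohja (1996), henceforth EH, showed what remains true without this device. By their Theorem 1, an algorithm that is near a stable equilibrium at date $n$ fails to converge to it with probability at most of order $\sum_{k>n}\gamma_k^2$, where the $\gamma_k$ are the gains.

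Their leading example shows where the difficulty lies. Let

$$y_t=\beta y^e_{t+1}+\delta y_{t-1}+v_t,$$

and let agents forecast $y^e_{t+1}=b_ty_t$, with $b_t$ estimated by regressing $y$ on its own lag. The data then obey

$$y_t=(\delta y_{t-1}+v_t)/(1-\beta b_t).$$

They are serially correlated and possibly unbounded, and their law moves with the estimate. Stability of the equilibrium says only that the *long-run average* revision, at a frozen estimate, reduces a Lyapunov function. The expected revision in a given period need not do so.

The established remedy is that of Benveniste, Métivier and Priouret (1990), henceforth BMP, on which the proof in the companion paper Evans and Honkapohja (1998) is based. One sums, over the infinite future, the expected deviations of the revision from its average. The sum solves a Poisson equation, and it must be shown to vary regularly with the estimate. Carè et al. (2019) judge that the analysis of this equation accounts for more than half of the work behind BMP's basic convergence results.

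This paper shows that the step can be omitted. Outside any neighborhood of the equilibrium the average drift of the Lyapunov function is strictly negative, so a small error is affordable. A sum over finitely many periods is then enough, and its regularity is immediate. The result is a one-period inequality from which the whole theorem follows. Apart from elementary inequalities, the only result we quote is Doob's convergence theorem.

Several ingredients are borrowed. Adding a small correction to a Lyapunov function is Kushner's method (Kushner 1984; Kushner and Yin 2003). Looking ahead a fixed number of periods appears in Wang, Li and Giannakis (2019). Squaring the excess over a threshold appears in Liu, Xie and Zhang (2026a), and the final step is the argument of Robbins and Siegmund (1971). What is added here is a nonnegative finite correction suited to an unbounded state with parameter-dependent dynamics, and the resulting proof of the EH bound.

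Section 2 states the results. Section 3 presents the three lemmas of the argument and compares it with earlier proofs. Appendix 1 treats Markovian states, and Appendix 2 contains all proofs.

## 2. The Algorithm and the Convergence Results

Estimates $\theta_t\in\mathbb R^d$ are revised in the light of a state $X_t\in\mathbb R^k$ according to

$$\theta_t=\theta_{t-1}+\gamma_tH(\theta_{t-1},X_t)+\gamma_t^2\rho_t(\theta_{t-1},X_t).\tag{2.1}$$

All functions are Borel measurable. We keep the labels of EH for the assumptions. They refer to an open set $D\subseteq\mathbb R^d$. Conditions involving $\theta,\theta'$ must hold on each compact subset of $D$, with constants that may depend on the subset.

**(A.1)** The gains are deterministic and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

**(A.2)** $|H(\theta,x)|+|\rho_t(\theta,x)|\le C(1+|x|^q)$ for all $t$ and $x$.

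**(A.3)** For all $x$ and $x'$:

- $|H(\theta,x)-H(\theta,x')|\le L|x-x'|$,
- $|H(\theta,0)-H(\theta',0)|\le L|\theta-\theta'|$,
- $|\partial_xH(\theta,x)-\partial_xH(\theta',x)|\le L|\theta-\theta'|$.

**(B.1)** $X_t=A(\theta_{t-1})X_{t-1}+B(\theta_{t-1})W_{t-1}$.

**(B.2)** The shocks $W_t$ are iid and have finite moments of all orders.

**(B.3)** $A$ and $B$ are bounded and Lipschitz, and $|A(\theta)|\le\lambda$ in some matrix norm, where $0<\lambda<1$.

By the mean value inequality in $x$, (A.3) gives

$$|H(\theta,x)-H(\theta',x)|\le L|\theta-\theta'|(1+|x|).\tag{2.2}$$

It therefore implies the following weaker condition, which is all we need under assumptions B.

**(A.3′)** For some $C$ and $q\ge0$,

$$|H(\theta,x)-H(\theta',x')|\le C\big(|\theta-\theta'|+|x-x'|\big)\big(1+|x|+|x'|\big)^q.$$

Unlike (A.3), this allows $H$ to be quadratic in the state, as it is for least squares.

Let $\bar X_t(\theta)$ follow (B.1) with the estimate frozen at $\theta$, and put $h(\theta)=\lim_t EH(\theta,\bar X_t(\theta))$. The proof of Lemma 1 shows that this limit exists. Let $\theta^*$ be an asymptotically stable equilibrium of $d\theta/d\tau=h(\theta)$, with domain of attraction $\mathcal D$. As in EH, the theorem is stated in terms of a $C^2$ Lyapunov function $U$ on $\mathcal D$ such that:

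(i) $U(\theta^*)=0$, and $U>0$ elsewhere;

(ii) $U'(\theta)h(\theta)<0$ for $\theta\ne\theta^*$;

(iii) $U(\theta)\to\infty$ as $\theta\to\partial\mathcal D$ or $|\theta|\to\infty$.

The sets $K(c)=\{\theta\in\mathcal D:U(\theta)\le c\}$ are compact. Write $P_{n,x,a}$ for the law of the process started at date $n$ from $X_n=x$, $\theta_n=a$.

**Theorem 1** (Evans and Honkapohja): *Let assumptions A and B hold on $D=\operatorname{int}K(c)$, where $c>0$. For each compact $Q\subset D$ there are constants $F$ and $s$, independent of the gain sequence, such that for all $n\ge0$, $a\in Q$ and $x$,*

$$P_{n,x,a}\{\theta_t\to\theta^*\}\ge1-F(1+|x|^s)J(n),\qquad J(n)=\Big(1+\sum_{k>n}\gamma_k^2\Big)\sum_{k>n}\gamma_k^2 .$$

We prove this with (A.3′) in place of (A.3). Using a higher power in the same argument gives a further bound.

**Theorem 2:** *Let $p\ge2$. In the hypotheses of Theorem 1, replace (A.3) by (A.3′) and $\sum\gamma_t^2<\infty$ by $\sum\gamma_t^p<\infty$. Then the conclusion holds with $\sum_{k>n}\gamma_k^p$ in place of $J(n)$, where $F$ and $s$ now depend also on $p$.*

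**Remark:** For $\gamma_t=1/t$ and fixed $x$, the probability of nonconvergence thus falls faster than any power of $n$. That $\sum\gamma_t^p<\infty$ suffices for convergence results is known: EH point this out and refer to BMP (Part II, Chapter 3). Theorem 2 is included because it costs only a few more lines.

## 3. The Method of Proof

Fix a compact $Q\subset D$. We have $U<c$ on $D$, since an interior point of $K(c)$ with $U=c$ would be a local maximum, contrary to (ii). We may therefore choose $0<c_1<c_2<c$ with

$$Q\subset K(c_1)\subset K:=K(c_2)\subset D.$$

Let $\sigma=\inf\{t\ge n:\theta_t\notin K\}$. Write $E$ for expectation under $P_{n,x,a}$, and $E_t$ for expectation given the history of $(\theta,X)$ through date $t$.

The letter $C$ denotes a constant, and $M(x)$ denotes a bound of the form $C(1+|x|^s)$. Both may change from line to line. *They never depend on $n$, $t$, the initial condition or the gains.*

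### a. The state process

For a function $\varphi$ on $K\times\mathbb R^k$ define

$$\Pi\varphi(\theta,x)=E\,\varphi\big(\theta,A(\theta)x+B(\theta)W\big),$$

where $W$ has the law of the shocks. Thus $\Pi^j\varphi$ is the $j$-period forecast of $\varphi$ at a frozen estimate, and $E_t\varphi(\theta_t,X_{t+1})=\Pi\varphi(\theta_t,X_t)$ for $t<\sigma$. Call $\varphi$ *admissible* if, for $\theta,\theta'\in K$,

$$|\varphi(\theta,x)|\le M(x),\qquad|\varphi(\theta,x)-\varphi(\theta',x)|\le|\theta-\theta'|M(x).$$

**Lemma 1:** *Assume (A.3′) and B. There is a weight $w(x)=1+|x|^\nu$, with $\sup_{\theta\in K}|H(\theta,x)|/w(x)\to0$ as $|x|\to\infty$, such that the following hold on $K\times\mathbb R^k$.*

*(a) For each $s\ge1$, $\Pi(|\cdot|^s)(\theta,x)\le M(x)$, and $E[1_{\{t<\sigma\}}|X_t|^s]\le M(x)$ for all $t\ge n$.*

*(b) For each fixed $j$, the functions $\Pi^jH$ and $\Pi^jw$ are admissible.*

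*(c) $|\Pi^jH-h|\le C\lambda^jw$ and $\Pi^jw\le C+C\lambda^jw$, with $C$ independent of $j$.*

The bounds in (b) may grow with $j$ in any way. By (b) and (c), $h$ is a uniform limit of continuous functions on $K$, so it is continuous there.

### b. A finite correction

Let $f(\theta,x)=U'(\theta)H(\theta,x)$. This is the first-order change in $U$ per unit of gain.

**Lemma 2:** *For each $\varepsilon>0$ there is an admissible $g\ge0$ such that*

$$\Pi f+\Pi g-g\le U'h+\varepsilon\quad\text{on }K\times\mathbb R^k.\tag{3.1}$$

The function is explicit. For suitable constants $\eta$, $\kappa$ and $m$,

$$g=\sum_{j=1}^m\Pi^j(f+\eta w+\kappa).\tag{3.2}$$

The small term $\eta w$ serves two purposes. It absorbs the error from stopping after $m$ periods, which is unbounded in $x$. It also allows $g$ to be nonnegative, so that a fall in the gain can only reduce the correction.

### c. The one-period inequality

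Fix a threshold $r\in(0,c_2)$. By compactness there is $\varepsilon>0$ such that

$$U'(\theta)h(\theta)\le-2\varepsilon\quad\text{whenever }r\le U(\theta)\le c_2.\tag{3.3}$$

Take $g$ from Lemma 2 for this $\varepsilon$, and set

$$V_t=\begin{cases}U(\theta_t)+\gamma_{t+1}g(\theta_t,X_t),&t<\sigma,\\ c_2,&t\ge\sigma,\end{cases}\qquad Z_t=\max(V_t-r,\,0).$$

**Lemma 3:** *There is a bound $M_0(x)=C(1+|x|^s)$, depending on $r$, such that if $\gamma_{t+1}\le1$, then on $\{t<\sigma\}$*

$$E_tZ_{t+1}^2\le Z_t^2-\varepsilon\gamma_{t+1}Z_t+\gamma_{t+1}^2M_0(X_t).\tag{3.4}$$

Theorem 1 comes from summing (3.4). With $r=c_1$, the process $Z_t$ starts near zero and equals $c_2-c_1$ after an exit from $K$, so exits are unlikely. With $r$ small, the negative term forces the paths that stay in $K$ to approach $K(r)$.

### d. Relationship to earlier proofs

The BMP route to Theorem 1 has five stages:

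1. Establish moment bounds and mixing for the frozen state process.
2. Solve the Poisson equation and prove that the solution is regular in $\theta$.
3. Split the accumulated error into a martingale and several remainders, and bound the maximum of each.
4. Deduce a bound on the exit probability.
5. Show by a separate argument that paths which do not exit converge.

The first stage survives as Lemma 1. The second rests on condition (C.4) of EH, a geometric bound on mixed differences in $\theta$ and $x$, whose lengthy verification EH leave to BMP. It is replaced by the telescoping sum (3.2). The last three stages are replaced by (3.4) and its summation.

The later treatments known to us do not supply a shorter proof of this theorem. Carè et al. (2019) rework the second stage under minorization and total variation conditions, which assumptions B do not imply when shocks are discrete. Karmakar and Bhatnagar (2016) obtain exponential probability bounds, but for bounded states and with a regular Poisson solution assumed.

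The closest argument in form is that of Liu, Xie and Zhang (2026b), who also turn a corrected Lyapunov function into an almost supermartingale. They assume a Lipschitz Poisson solution, an exogenous state and globally contractive mean dynamics. The look-ahead function of Wang, Li and Giannakis (2019) needs no Poisson equation. It gives mean square bounds for constant gains, under global stability and bounds on the updating rule that are uniform in the state.

Finally, sums like (3.2) are a familiar way of turning a multi-period drift condition for a Markov chain into a one-period condition. See Meyn and Tweedie (2009) for drift methods.

## 4. Conclusions

The local stability theorem of Evans and Honkapohja needs three facts about the state. Its moments stay bounded, its forecasts over each fixed horizon are Lipschitz in the estimate, and its distant forecasts approach their long-run values. Given these, a Taylor expansion and Doob's theorem complete the proof. No regularity of an infinite-horizon sum is required, and the algorithm is never compared with trajectories of the differential equation.

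## Appendix 1: Markovian State Dynamics

EH also state their theorem for a state whose conditional law at date $t+1$ is a transition probability $\Pi_{\theta_t}(X_t,dy)$. In that setting

$$\Pi\varphi(\theta,x)=\int\varphi(\theta,y)\,\Pi_\theta(x,dy),\qquad h(\theta)=\int H(\theta,y)\,\Gamma_\theta(dy),$$

where $\Gamma_\theta$ is the invariant distribution of $\Pi_\theta$. For a function $\psi$ of the state put

$$[\psi]_\ell=\sup_{x\ne x'}\frac{|\psi(x)-\psi(x')|}{|x-x'|(1+|x|^\ell+|x'|^\ell)}.$$

Their first three conditions are as follows, for each compact $Q\subset D$ and $\theta,\theta'\in Q$.

**(C.1)** For each $s>0$, $E\big[1_{\{\theta_n,\dots,\theta_t\in Q\}}(1+|X_{t+1}|^s)\big]\le C_s(1+|x|^s)$.

**(C.2)** For each $s>0$, $\int(1+|y|^s)\,\Pi^j_\theta(x,dy)\le C_s(1+|x|^s)$.

**(C.3)** There are $\ell>0$, $\lambda\in(0,1)$, $C$ and $q$ such that, whenever $[\psi]_\ell<\infty$,

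(i) $|\Pi^j_\theta\psi(x)-\Pi^j_\theta\psi(x')|\le C\lambda^j[\psi]_\ell\,|x-x'|(1+|x|^\ell+|x'|^\ell)$,

(ii) $|\Pi^j_\theta\psi(x)-\Pi^j_{\theta'}\psi(x)|\le C[\psi]_\ell\,|\theta-\theta'|(1+|x|^q)$.

The constants are taken to be uniform in $j$, $\theta$, the dates, the initial condition and the gains. EH write (C.1) for initial date zero and leave part of this uniformity implicit. We spell it out because the conclusion is uniform in the initial date and the gains.

**Proposition A.1:** *Under (A.3) and (C.1)–(C.3), the conclusions of Lemma 1 hold. Hence, when $H$ satisfies (A.3), Theorems 1 and 2 remain true with (C.1)–(C.3) in place of assumptions B.*

The fourth condition of EH, (C.4), is therefore unnecessary.

## Appendix 2: Proofs

**Proof of Lemma 1:** Use a vector norm with $|Ax|\le|A||x|$ for the matrix norm that (B.3) provides on $K$. One choice is the norm of the square matrix whose columns all equal $x$. A change of norm affects only constants in the theorems.

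Let $q$ be the exponent in (A.3′) on $K$, and take $\nu=q+2$. Since $|H(\theta,x)|\le C(1+|x|)^{q+1}$ on $K$, we have $|H|/w\to0$ uniformly in $\theta$.

(a) For $\theta\in K$ we have $|A(\theta)x+B(\theta)W|\le\lambda|x|+C|W|$, which gives the first bound. By iteration, on $\{t<\sigma\}$,

$$|X_t|\le|x|+C\sum_{i=n}^{t-1}\lambda^{t-1-i}|W_i|.$$

The sum is bounded in $L^s$ by Minkowski's inequality and (B.2).

(b) Call $\varphi$ *regular* if it satisfies the inequality of (A.3′) on $K$, with some constant and exponent. Regular functions are admissible, and $H$ and $w$ are regular. It is thus enough to show that $\Pi$ preserves regularity. For $Y=A(\theta)x+B(\theta)W$ and $Y'=A(\theta')x'+B(\theta')W$,

$$|Y-Y'|\le|x-x'|+C|\theta-\theta'|(|x|+|W|),\qquad|Y|+|Y'|\le|x|+|x'|+C|W|.$$

Insert these in the bound for $|\varphi(\theta,Y)-\varphi(\theta',Y')|$ and take expectations. By (B.2), $\Pi\varphi$ is regular, with the exponent raised by one.

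(c) Let $Y_j=\sum_{0\le i<j}A(\theta)^iB(\theta)W_i$ for $j\le\infty$. For each $s\ge1$, Minkowski's inequality gives $\|Y_j\|_s\le C$ and $\|Y_\infty-Y_j\|_s\le C\lambda^j$, uniformly in $j$ and $\theta\in K$. Reversing the order of $j$ iid shocks shows that

$$\Pi^j\varphi(\theta,x)=E\,\varphi\big(\theta,A(\theta)^jx+Y_j\big).$$

By (A.3′) and the Cauchy–Schwarz inequality,

$$|\Pi^jH(\theta,x)-EH(\theta,Y_\infty)|\le C\lambda^j(1+|x|)^{q+1}\le C\lambda^jw(x).$$

So $h(\theta)$ exists and equals $EH(\theta,Y_\infty)$, and the first bound holds. The second follows from $\Pi^jw\le1+2^\nu(\lambda^j|x|^\nu+E|Y_j|^\nu)$. ∎

**Proof of Lemma 2:** The derivative $U'$ is bounded and Lipschitz on $K$, and $\Pi^jf=U'\Pi^jH$. By Lemma 1(c) there is $C_0$ such that, for all $m$ and all $\eta\in(0,1]$,

$$\Pi^mf+\eta\Pi^mw-\eta w\le U'h+C_0\eta+(C_0\lambda^m-\eta)w.$$

Choose $\eta$ with $C_0\eta\le\varepsilon$, and then $m\ge1$ with $C_0\lambda^m\le\eta$. The right side is now at most $U'h+\varepsilon$.

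Since $f$ is locally bounded and $|f|/w\to0$ uniformly on $K$, there is a constant $\kappa$ with $f+\eta w+\kappa\ge0$. Define $g$ by (3.2). It is nonnegative, and it is admissible by Lemma 1(b). The sum telescopes:

$$\Pi f+\Pi g-g=\Pi\big(\Pi^mf+\eta\Pi^mw-\eta w\big)\le U'h+\varepsilon.$$

The last step holds because $\Pi$ preserves inequalities and leaves functions of $\theta$ alone unchanged. ∎

**Proof of Lemma 3:** Let $u=U$ on $K$ and $u=c_2$ off $K$. For all $\theta\in K$ and $\Delta\in\mathbb R^d$,

$$u(\theta+\Delta)\le U(\theta)+U'(\theta)\Delta+C|\Delta|^2.\tag{a1}$$

To see this, choose $\delta>0$ so that the closed $\delta$-neighborhood of $K$ lies in $D$. For $|\Delta|\le\delta$, use Taylor's formula and $u\le U$. For $|\Delta|>\delta$, the inequality holds with $C$ large, because $u\le c_2$, $U\ge0$ and $U'$ is bounded on $K$.

Now work on $\{t<\sigma\}$, and write $\theta=\theta_t$, $\gamma=\gamma_{t+1}$, $y=X_{t+1}$ and $\Delta=\theta_{t+1}-\theta_t$. The difference $V_{t+1}-u(\theta_{t+1})$ equals $\gamma_{t+2}g(\theta_{t+1},y)$ if $\theta_{t+1}\in K$, and zero otherwise. Since $g$ is admissible and nonnegative and $\gamma_{t+2}\le\gamma$, in both cases

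$$V_{t+1}-u(\theta_{t+1})\le\gamma g(\theta,y)+\gamma|\Delta|M(y).\tag{a2}$$

By (A.2) and $\gamma\le1$, we have $|\Delta|\le\gamma M(y)$ and $|\Delta-\gamma H(\theta,y)|\le\gamma^2M(y)$. Adding (a1) and (a2) therefore gives $V_{t+1}\le V_t+\zeta$, where

$$\zeta=\gamma\big[f(\theta,y)+g(\theta,y)-g(\theta,X_t)\big]+\gamma^2M(y).$$

It follows that

$$0\le Z_{t+1}\le|Z_t+\zeta|.\tag{a3}$$

By Lemma 2 and Lemma 1(a), for each fixed $p\ge2$,

$$E_t\zeta\le\gamma\big(U'(\theta)h(\theta)+\varepsilon\big)+\gamma^2M(X_t),\qquad E_t|\zeta|^p\le\gamma^pM(X_t).\tag{a4}$$

Multiply the first inequality by $Z_t$, noting that $0\le Z_t\le M(X_t)$. We claim that this yields

$$Z_t\,E_t\zeta\le-\varepsilon\gamma Z_t+\gamma^2M(X_t).\tag{a5}$$

If $U(\theta)\ge r$, the claim follows from (3.3). If $U(\theta)<r$, then $U'h\le0$ gives (a5) up to an extra term $2\varepsilon\gamma Z_t$. In this case $Z_t\le\gamma g(\theta,X_t)$, so the extra term is at most $\gamma^2M(X_t)$.

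Finally, by (a3)–(a5),

$$E_tZ_{t+1}^2\le Z_t^2+2Z_tE_t\zeta+E_t\zeta^2\le Z_t^2-2\varepsilon\gamma Z_t+\gamma^2M(X_t),$$

which implies (3.4). ∎

**Proof of Theorem 1:** Put $\Sigma_n=\sum_{k>n}\gamma_k^2$. We prove the bound with $\Sigma_n\le J(n)$ in place of $J(n)$. If $\gamma_{n+1}>1$, it is trivial for any $F\ge1$. So assume $\gamma_{n+1}\le1$, in which case Lemma 3 applies at every $t\ge n$.

For a threshold $r\in(0,c_2)$ define the nonnegative, nondecreasing processes

$$G_t=\varepsilon\sum_{i=n}^{t-1}1_{\{i<\sigma\}}\gamma_{i+1}Z_i,\qquad R_t=\sum_{i=n}^{t-1}1_{\{i<\sigma\}}\gamma_{i+1}^2M_0(X_i).$$

By Lemma 1(a), $Z_t^2$ and $G_t$ are integrable and $ER_\infty\le M(x)\Sigma_n$. Since $Z_t$ is constant from date $\sigma$ on, Lemma 3 says that

$$S_t=Z_t^2+G_t-R_t$$

is a supermartingale.

*Exit.* Take $r=c_1$. As $U(a)\le c_1$, we have $S_n=Z_n^2\le\gamma_{n+1}^2g(a,x)^2\le M(x)\Sigma_n$. On $\{\sigma\le t\}$ we have $Z_t=c_2-c_1$. Hence

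$$(c_2-c_1)^2\,P_{n,x,a}\{\sigma\le t\}\le EZ_t^2\le S_n+ER_\infty\le M(x)\Sigma_n.$$

Letting $t\to\infty$ gives

$$P_{n,x,a}\{\sigma<\infty\}\le F(1+|x|^s)\Sigma_n,\tag{a6}$$

with $F$ and $s$ independent of $n$, $a$, $x$ and the gains.

*Convergence.* Take any $r\in(0,c_2)$. By Doob's theorem, a supermartingale bounded below by an integrable random variable converges almost surely to a finite limit (Doob 1953). This applies because $S_t\ge-R_\infty$. So $Z_t^2+G_t$ has a finite limit almost surely. As $G_t$ is nondecreasing, $G_t$ and $Z_t$ each have a finite limit.

On $\{\sigma=\infty\}$ we thus have $\sum\gamma_{t+1}Z_t<\infty$ almost surely, and $\sum\gamma_t=\infty$ forces $\lim Z_t=0$. Since $U(\theta_t)\le V_t$ on this event, $\limsup U(\theta_t)\le r$. Letting $r$ run through a sequence tending to zero shows that $U(\theta_t)\to0$ almost surely on $\{\sigma=\infty\}$. The only zero of $U$ in the compact set $K$ is $\theta^*$, so $\theta_t\to\theta^*$ almost surely on that event. Together with (a6), this proves the theorem. ∎

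**Proof of Theorem 2:** The case $p=2$ has just been proved, so let $p>2$. Square summability was not used in Lemmas 1–3. For $z\ge0$, Taylor's formula gives

$$|z+\zeta|^p\le z^p+pz^{p-1}\zeta+C\big(z^{p-2}\zeta^2+|\zeta|^p\big).$$

Combine this with (a3)–(a5). On $\{t<\sigma\}$, with $\gamma=\gamma_{t+1}\le1$, we obtain for some polynomial bound $M_1$

$$E_tZ_{t+1}^p\le Z_t^p-p\varepsilon\gamma Z_t^{p-1}+\gamma^2Z_t^{p-2}M_1(X_t)+\gamma^pM(X_t).$$

If $\gamma M_1(X_t)\le\varepsilon Z_t$, the third term is at most $\varepsilon\gamma Z_t^{p-1}$. Otherwise it is at most $\gamma^p\varepsilon^{2-p}M_1(X_t)^{p-1}$. In either case

$$E_tZ_{t+1}^p\le Z_t^p-\varepsilon\gamma Z_t^{p-1}+\gamma^pM(X_t).$$

The proof of Theorem 1 now applies with $Z_t^p$ in $S_t$, with $Z_i^{p-1}$ in $G_t$, and with $p$-th powers of the gains in $R_t$ and $\Sigma_n$. ∎

**Proof of Proposition A.1:** Apply the conditions on the compact set $K$, and take $w(x)=1+|x|^{\ell+1}$. By (A.3), $H$ grows at most linearly in $x$, so $|H|/w\to0$ uniformly on $K$. Below, $\psi$ stands for $w$ or for a coordinate of $H(\theta,\cdot)$. In both cases $[\psi]_\ell\le C$ uniformly on $K$.

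Part (a) follows directly from (C.1) and (C.2).

For (b), the growth bounds follow from (C.2). Next,

$$\Pi^jH(\theta,x)-\Pi^jH(\theta',x)=\Pi_\theta^j\big[H(\theta,\cdot)-H(\theta',\cdot)\big](x)+\big(\Pi^j_\theta-\Pi^j_{\theta'}\big)\big[H(\theta',\cdot)\big](x).$$

The first term is bounded by $|\theta-\theta'|M(x)$ by (2.2) and (C.2). The second has the same bound by (C.3)(ii), which also covers $\Pi^jw$.

For (c), we first bound $\int w\,d\Gamma_\theta$. The function $w_N=\min(w,N)$ is bounded and Lipschitz, so (C.3)(i) gives $\Pi^j_\theta w_N(y)-\Pi^j_\theta w_N(0)\to0$ for each $y$. By invariance, bounded convergence and (C.2),

$$\int w_N\,d\Gamma_\theta=\lim_j\Pi^j_\theta w_N(0)\le C,$$

with $C$ independent of $N$ and $\theta\in K$. Hence $\int w\,d\Gamma_\theta\le C$.

Condition (C.3)(i) also gives

$$|\Pi^j_\theta\psi(x)-\Pi^j_\theta\psi(y)|\le C\lambda^j\big(w(x)+w(y)\big).$$

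Integrating over $y$ with respect to $\Gamma_\theta$ yields $|\Pi^j_\theta\psi(x)-\int\psi\,d\Gamma_\theta|\le C\lambda^jw(x)$, which proves (c).

The proofs of Lemmas 2 and 3 and of both theorems use the state dynamics only through Lemma 1 and the identity $E_t\varphi(\theta_t,X_{t+1})=\Pi\varphi(\theta_t,X_t)$. They therefore apply unchanged. ∎
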